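\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}

\begin{document}

\title{Distributed $(\Delta+1)$-coloring in $O(\Delta)+\frac12\log^* n$ time:\\ a short proof from scratch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barenboim and Elkin (STOC'09) proved that an $n$-vertex network with maximum degree $\Delta$ and identifiers of $O(\log n)$ bits can be $(\Delta+1)$-colored deterministically in $O(\Delta)+\frac12\log^* n$ rounds. All the proofs of this bound that we know, including the simple one based on the algorithm of Barenboim, Elkin and Goldenberg (PODC'18), begin with an $O(\Delta^2)$-coloring. To compute it in time they need the set systems of Linial and of Szegedy and Vishwanathan.

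We give a complete proof that omits this stage and uses neither set systems nor defective colorings. We orient the edges and split them into four parts, so that both indegrees and outdegrees are halved. The parts are colored recursively, and their colorings are merged by the rule of Barenboim, Elkin and Goldenberg. The merging times form a geometric series, which gives the term $O(\Delta)$. The recursion ends at directed paths, which gives the term $\frac12\log^* n$. The only external result used is Bertrand's postulate, and all messages have $O(\log n)$ bits. The same recursion also yields an $O(\Delta\cdot t)$-coloring in $O(\Delta/t)+\frac12\log^* n$ rounds, for $1<t\le\Delta^{1-\epsilon}$ and any constant $0<\epsilon<1$.
\end{abstract}

\section{Introduction}

We work in the synchronous \emph{message passing model}. The network is an $n$-vertex graph $G=(V,E)$ with maximum degree $\Delta$, and each vertex is a processor with its own identifier of $O(\log n)$ bits. In one round a vertex may send a message to each neighbor, read the messages sent to it, and compute. The \emph{running time} of an algorithm is the number of rounds until every vertex knows its output.

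\medskip
\noindent\textbf{1.1 $(\Delta+1)$-Coloring}\\
In the \emph{$(\Delta+1)$-coloring} problem each vertex has to output one of $\Delta+1$ colors, and adjacent vertices have to output different ones. Cole and Vishkin \cite{CV86} solved the problem on oriented cycles in $O(\log^* n)$ time, and Linial \cite{L92} showed that $\frac12\log^* n-O(1)$ rounds are needed even there. For general graphs, Goldberg, Plotkin and Shannon \cite{GPS88} obtained time $O(\Delta^2+\log^* n)$. Linial \cite{L92} used cover-free set systems to compute an $O(\Delta^2)$-coloring in $\log^* n+O(1)$ rounds, and Szegedy and Vishwanathan \cite{SV93} lowered this to $\frac12\log^* n+O(1)$. From such a coloring one reaches $\Delta+1$ colors in $O(\Delta\log\Delta)$ further rounds \cite{SV93,KW06}.

The main theorem of Barenboim and Elkin \cite{BE09} states that $O(\Delta)+\frac12\log^* n$ rounds suffice in total. Kuhn \cite{K09} obtained a linear dependence on $\Delta$ independently; see also \cite{BEK14}. These proofs are based on defective colorings. Barenboim, Elkin and Goldenberg \cite{BEG18} later replaced the defective colorings by a very simple \emph{additive-group} rule, which Maus \cite{M21} generalized. The simplest proof of the theorem that we know of therefore has four steps.
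\begin{enumerate}
\item Iterate the one-round reduction of \cite{SV93} from $m$ colors to $O(\Delta 2^{\Delta}\log\log m)$ colors. This step is responsible for the coefficient $\frac12$.
\item Reduce the number of colors to $O(\Delta^2)$ by repeated use of cover-free set systems \cite{L92}.
\item Reduce it to $O(\Delta)$ by the additive-group rule \cite{BEG18}.
\item Remove the surplus colors one at a time.
\end{enumerate}
Steps 3 and 4 take a few lines. Most of the work is in steps 1 and 2, which are usually quoted. Each of them needs its own construction of set systems and an analysis of the iteration.

In this paper we show that steps 1 and 2 are unnecessary. The rule of step 3 can do their work too, provided that one can color a directed path. We obtain a proof of the full theorem of \cite{BE09}, with the coefficient $\frac12$ and with short messages, that takes about two pages including all subroutines (Theorem \ref{main}). Table \ref{tab} compares it with earlier proofs. We also recover the tradeoff of \cite{BE09}, namely, $O(\Delta\cdot t)$ colors in $O(\Delta/t)+\frac12\log^* n$ time for $1<t\le\Delta^{1-\epsilon}$ and constant $\epsilon>0$ (Theorem \ref{trade}). Our contribution is the proof; the bounds themselves are known.

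\begin{table}[ht]
\begin{center}
\small
\begin{tabular}{|l|l|l|}
\hline
Reference & Source of the initial coloring & Main step \\
\hline\hline
\cite{BE09,K09,BEK14} & set systems \cite{L92,SV93} & defective colorings and recursion \\
\hline
\cite{BEG18,M21} & set systems \cite{L92,SV93} & additive-group rule \\
\hline
\textbf{This paper} & Cole--Vishkin on paths & additive-group rule and recursion \\
\hline
\end{tabular}
\end{center}
\caption{What each approach needs for the bound $O(\Delta)+\frac12\log^* n$.}
\label{tab}
\end{table}

\noindent\textbf{1.2 Maximal Independent Set}\\
A \emph{maximal independent set} (MIS) is a set of pairwise non-adjacent vertices to which no vertex can be added. A $(\Delta+1)$-coloring is turned into an MIS by one pass over the color classes. Hence we also get a short proof that an MIS can be computed in $O(\Delta)+\frac12\log^* n$ time.

\medskip
\noindent\textbf{1.3 Our Techniques}\\
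The additive-group rule turns a coloring by pairs of residues modulo a prime into a coloring by single residues. In \cite{BEG18} the pair consists of the two digits of a color computed by Linial's algorithm. We take instead the two colors that a vertex has in two different subgraphs. The rule then colors the union of the subgraphs without enlarging the palette, in time proportional to the maximum degree of the union.

So it suffices to split the edges into a constant number of parts of half the degree. We orient the edges, and let each vertex halve its outgoing edges and, separately, its incoming edges. The two choices made about an edge place it in one of four parts. Halving on \emph{both} sides accounts for both terms of the running time. First, the maximum degree decreases geometrically, and with it the cost of a merge. Second, the last parts are directed paths, on which two Cole--Vishkin steps fit into one round. The customary decomposition into forests gives neither benefit: a single forest may have degree $\Delta$, and the Cole--Vishkin algorithm for forests makes only one step per round.

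\medskip
\noindent\textbf{1.4 Related Work}\\
Both procedures of Section 3 are known, and we prove their properties for completeness. The first is the reduction of Cole and Vishkin \cite{CV86,GPS88} in its two-sided form; see Rybicki and Suomela \cite{RS15}. The second is the rule of \cite{BEG18}. Its variant at the end of Section 4, in which several colors are tried at once, follows Maus \cite{M21}. Classifying an edge by two labels chosen by its endpoints is the idea of Kuhn's defective edge coloring \cite{K09}. In \cite{BEG18} this idea is combined with path coloring and the additive-group rule to compute an \emph{edge} coloring in $O(\Delta)+\frac12\log^* n$ time.

Coloring edge-disjoint subgraphs and combining the results goes back to \cite{GPS88} and to Panconesi and Rizzi \cite{PR01}, where $\Delta$ forests are added one at a time. The work closest to ours in its aim is that of Barenboim and Elkin \cite{BE14}. They already achieve time $O(\Delta+\log^* n)$ without set systems, by merging colorings of forests with the help of defective colorings. Unlike ours, their algorithm uses no algebra at all, but it is considerably more involved. Elkin and Khuzman \cite{EK26} merge colorings of subgraphs in pairs in a PRAM algorithm. What we add is the observation that two-sided halving lets the additive-group rule perform all the merges in $O(\Delta)$ total time, and yields the coefficient $\frac12$ as well.

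Algorithms that are sublinear in $\Delta$ are also known \cite{B16,FHK16}. The best current bound, $O(\sqrt{\Delta}+\log^* n)$, is due to Fuchs and Kuhn \cite{FK26}. These algorithms use Linial's coloring together with further tools.

\medskip
\noindent\textbf{1.5 The Structure of the Paper}\\
Section 2 fixes notation. Section 3 shows how to color paths and how to merge two colorings. Section 4 contains the recursion, the main theorem and the tradeoff.

\section{Preliminaries}

Logarithms are binary, and $\log^* x$ is the number of times the logarithm must be applied to $x$ to obtain a value of at most $2$. The identifiers are distinct elements of $\{1,\dots,N\}$, where $N=n^{O(1)}$. Thus $\log^* N\le\log^* n+O(1)$. As usual, the vertices know $N$ and $\Delta$. We assume that $\Delta\ge1$, and so $N\ge2$.

A coloring is \emph{legal} if the endpoints of every edge have different colors. A \emph{$k$-coloring} is a legal coloring with colors from $\{0,\dots,k-1\}$. All our subgraphs have the vertex set $V$, and each vertex knows which of its edges belong to them. A subgraph with oriented edges is \emph{$d$-bounded} if every vertex has at most $d$ incoming and at most $d$ outgoing edges in it. A vertex then has at most $2d$ neighbors in the subgraph. Messages may travel along an oriented edge in both directions.

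Let $q$ be the smallest prime greater than $4\Delta+20$. Bertrand's postulate states that for every integer $m\ge2$ there is a prime strictly between $m$ and $2m$. Hence $q<8\Delta+40$.

\section{Coloring Paths and Unions}

\noindent\textbf{3.1 Procedure Path-Color}\\
The input of \emph{Procedure Path-Color} is a $1$-bounded subgraph, so each vertex has at most one predecessor and at most one successor. For distinct integers $x,y\ge0$, let $i\ge 0$ be the lowest position in which their binary expansions differ, and let $x_i$ be the bit of $x$ in this position. Define $f(x,y)=2i+x_i$. Then
\begin{equation}\label{cv}
x\ne y \ \text{ and } \ y\ne z \quad\Longrightarrow\quad f(x,y)\ne f(y,z).
\end{equation}
Indeed, equality would mean that both pairs select the same position $i$ and that $x_i=y_i$, contrary to the choice of $i$.

Initially the color of a vertex is its identifier. In each of $\lceil\frac12\log^* N\rceil$ rounds, a vertex of color $y$ learns the color $x$ of its predecessor and the color $z$ of its successor, and changes its color to
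\[
f\bigl(f(x,y),f(y,z)\bigr).
\]
In place of the color of a missing neighbor it uses an element of $\{0,1\}$ other than $y$.

\begin{lem}\label{path}
Procedure Path-Color computes a $20$-coloring of a $1$-bounded subgraph in $\lceil\frac12\log^* N\rceil$ rounds.
\end{lem}
\begin{proof}
Suppose that the coloring is legal before some round. By (\ref{cv}), the new colors are well defined. The tail and the head of an edge use triples of the form $(x,y,z)$ and $(y,z,w)$. Their new colors are $f(A,B)$ and $f(B,C)$, where $A=f(x,y)$, $B=f(y,z)$ and $C=f(z,w)$. By (\ref{cv}) we have $A\ne B$ and $B\ne C$, and by (\ref{cv}) again the new colors differ. So the coloring remains legal.

If $x,y<10s$ for a real $s\ge2$, then $2^i<10s$, and therefore $f(x,y)<2\log s+8\le10\log s$. Put $s_0=N$ and $s_{j+1}=\max\{2,\log s_j\}$. It follows that after $r$ rounds all colors are smaller than $10s_{2r}$. Finally, $s_j=2$ for $j\ge\log^* N$.
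\end{proof}

\noindent\textbf{3.2 Procedure Merge}\\
The input of \emph{Procedure Merge} is a $d$-bounded subgraph $H=H'\cup H''$ with $d\le\Delta$, a $q$-coloring $\alpha$ of $H'$, and a $q$-coloring $\beta$ of $H''$. Each vertex $v$ forms the line
\[
\ell_v(x)=\alpha(v)\cdot x+\beta(v)
\]
over the field of integers modulo $q$. Every edge of $H$ lies in $H'$ or in $H''$, so its endpoints have distinct lines.

All vertices start uncolored. In round $x$, for $x=0,1,\dots,4d$, each vertex $v$ announces one value to its neighbors in $H$. The value is $\ell_v(x)$ if $v$ is uncolored, and the color of $v$ otherwise. An uncolored vertex whose value differs from all the values it hears in this round takes its value as its color.

\begin{lem}\label{merge}
Procedure Merge computes a $q$-coloring of $H$ in $4d+1$ rounds.
\end{lem}
\begin{proof}
In the round in which a vertex takes its color, it hears the colors of all neighbors that are colored earlier or in the same round. Hence neighbors never take the same color.

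Suppose that a vertex $v$ is never colored, and let $u$ be a neighbor of $v$. At first the values of $u$ follow the line $\ell_u\ne\ell_v$. If $u$ takes a color $c$ in round $x_0$, then its later values follow the constant line $c$. This line also differs from $\ell_v$, since $c\ne\ell_v(x_0)$. Distinct lines agree in at most one point, and $0,1,\dots,4d$ are distinct modulo $q$. So $u$ and $v$ announce the same value in at most two rounds. As $v$ has at most $2d$ neighbors, in one of the $4d+1$ rounds no neighbor announces the value of $v$. Then $v$ is colored in that round, a contradiction.
\end{proof}

\section{$(\Delta+1)$-Coloring}

We now combine the two procedures into the recursive \emph{Procedure Split-Color}. It receives a $d$-bounded subgraph $H$ and returns a $q$-coloring of $H$. The same prime $q$ serves on all levels of the recursion.

\begin{algorithm}[H]
\caption{Procedure Split-Color$(H,d)$}
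\begin{algorithmic}[1]
\IF{$d=1$}
\STATE color $H$ by Procedure Path-Color
\ELSE
\STATE each vertex marks every outgoing edge with $0$ or $1$, using each mark at most $\lceil d/2\rceil$ times; it does the same, separately, for its incoming edges, and sends each mark over its edge
\STATE for $i,j\in\{0,1\}$, let $H_{ij}$ consist of the edges marked $i$ by their tail and $j$ by their head
\STATE run Split-Color$(H_{ij},\lceil d/2\rceil)$ on the four subgraphs in parallel
\STATE starting from $H_{00}$, add $H_{01}$, $H_{10}$ and $H_{11}$ in turn, each by one call of Procedure Merge
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{split}
For $1\le d\le\Delta$, Procedure Split-Color computes a $q$-coloring of a $d$-bounded subgraph in at most $42d+\lceil\frac12\log^* N\rceil$ rounds.
\end{lem}
\begin{proof}
We use induction on $d$.\\
\textbf{Base $(d=1)$:} Apply Lemma \ref{path}, and recall that $q>20$.\\
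\textbf{Induction step $(d\ge2)$:} A vertex gave the mark $i$ to all its outgoing edges in $H_{ij}$, and the mark $j$ to all its incoming edges in $H_{ij}$. Hence $H_{ij}$ is $\lceil d/2\rceil$-bounded. Since $\lceil d/2\rceil\le 2d/3$, step 6 computes $q$-colorings of all four subgraphs in at most $28d+\lceil\frac12\log^* N\rceil$ rounds. The three unions formed in step 7 are $d$-bounded, and the last one is $H$. By Lemma \ref{merge}, the result is a $q$-coloring of $H$. Steps 4 and 7 take $1+3(4d+1)\le14d$ rounds together.
\end{proof}

The duration of each step is determined by $d$ and $N$, so the parallel calls stay synchronized. They run on edge-disjoint subgraphs. Thus in any round an edge carries at most one message in each direction, and this message is a mark or a number smaller than $\max\{10N,q\}$.

The whole algorithm is as follows. In the first round neighbors exchange identifiers, and each edge is oriented towards the larger one. Now $G$ is $\Delta$-bounded, and Split-Color$(G,\Delta)$ computes a $q$-coloring of it. Then we spend one round on each color $c=\Delta+1,\dots,q-1$. In this round neighbors exchange their colors, and every vertex of color $c$ switches to a color in $\{0,\dots,\Delta\}$ that none of its neighbors has. Such a color exists because there are at most $\Delta$ neighbors. The coloring stays legal because no two vertices of color $c$ are adjacent. The total number of rounds is at most
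\[
1+42\Delta+\lceil\tfrac12\log^* N\rceil+(q-\Delta-1)\ \le\ 49\Delta+40+\tfrac12\log^* N .
\]
This proves the main theorem of \cite{BE09}.

\begin{thm}\label{main}
Let $G$ be an $n$-vertex graph with known maximum degree $\Delta\ge1$, whose vertices have distinct identifiers from a known range of size $n^{O(1)}$. A $(\Delta+1)$-coloring of $G$ can be computed deterministically in $O(\Delta)+\frac12\log^* n$ rounds, with messages of $O(\log n)$ bits.
\end{thm}

To obtain an MIS, go through the colors $0,\dots,\Delta$, one per round. A vertex of the current color joins the set unless one of its neighbors has already joined.

\begin{col}
Under the assumptions of Theorem \ref{main}, an MIS can be computed deterministically in $O(\Delta)+\frac12\log^* n$ rounds.
\end{col}

We finish with the tradeoff between time and colors, for which only the merging step has to change. Let $t$ be an integer, $1\le t\le\Delta$, and let $q$ now be the smallest prime greater than $12\Delta+20$. Colors are pairs $(i,y)$ with $0\le i<t$ and $0\le y<q$, so there are $O(\Delta\cdot t)$ of them. A color $y$ computed by Procedure Path-Color is read as $(0,y)$.

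To merge two such colorings on a $d$-bounded subgraph, each vertex $v$ uses the four entries of its two colors as the coefficients of a polynomial $p_v$ of degree at most $3$ modulo $q$. Neighbors have distinct polynomials, and they exchange them in one round. The points $0,1,\dots,12d$ are divided into $\lceil(12d+1)/t\rceil$ blocks of at most $t$ consecutive integers, and one round is spent on each block. An uncolored vertex $v$ looks for a point $x$ of the current block such that, for every neighbor $u$,
\begin{itemize}
\item[(a)] $p_v(x)\ne p_u(x)$, and
\item[(b)] if $u$ was colored in an earlier round, then $p_v(x)$ is not the second entry of its color.
\end{itemize}
If $v$ finds such a point, it takes the color $(x\bmod t,\ p_v(x))$ and announces it.

\begin{lem}\label{batch}
For $1\le d\le\Delta$, the modified merge legally colors all the vertices in $O(d/t+1)$ rounds.
\end{lem}
\begin{proof}
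Neighbors that are colored in different rounds get different colors by (b). If they are colored in the same round and the first entries of their colors agree, then they chose the same point $x$, and the second entries differ by (a).

Fix a vertex $v$ and a neighbor $u$. Condition (a) excludes at most three points. If $u$ is colored using a point $x_0$, then $p_v(x_0)\ne p_u(x_0)$. So the polynomial $p_v-p_u(x_0)$ is nonzero, and (b) excludes at most three more points. All the neighbors together exclude at most $6\cdot 2d$ of the $12d+1$ points, and hence $v$ is colored.
\end{proof}

Orient $G$ as before and run Split-Color$(G,\Delta)$ with this merge. There are $\lceil\log\Delta\rceil$ levels above the base case, and their values of $d$ sum to at most $3\Delta$. By Lemmas \ref{path} and \ref{batch}, we obtain a legal coloring in $O(\Delta/t+\log\Delta)+\frac12\log^* n$ rounds. If $t\le\Delta^{1-\epsilon}$ for a constant $\epsilon>0$, then $\log\Delta=O(\Delta/t)$. Rounding up a non-integer $t$ affects only the constants, and we get the following result.

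\begin{thm}\label{trade}
Let $0<\epsilon<1$ be a constant, and let $1<t\le\Delta^{1-\epsilon}$. Under the assumptions of Theorem \ref{main}, an $O(\Delta\cdot t)$-coloring can be computed deterministically in $O(\Delta/t)+\frac12\log^* n$ rounds, with messages of $O(\log n)$ bits.
\end{thm}

\end{document}
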